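# A Scaling Law for Communication Rounds in Federated Regression: How Many Rounds Does a Large Model Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated models often have far more parameters than any client has samples, and training them takes repeated communication. How many rounds are unavoidable on i.i.d. data has remained open: known round lower bounds restrict the algorithm, and known bounds for arbitrary interactive protocols do not depend on the number of rounds. We answer this question for well-conditioned Gaussian linear regression with unknown covariance. There are $d$ parameters and $n$ clients, each holding $m\le d^{1-\gamma}$ samples and sending $B\gtrsim d\log d$ arbitrary bits per round. When $m\le\sqrt B$, we prove that the minimax excess risk after $R$ rounds is
$$\frac{d}{nm}+\min\Big\{1,\frac{d^2}{nB}\Big\}^{R},$$
up to a polylogarithmic factor per round. For all $m\le d^{1-\gamma}$, matching centralized training takes $\Theta\big(1+\log(nm/d)/\log(2+nB/d^2)\big)$ rounds. The only exception is a polylogarithmic window around $nB=d^2$, where our bounds differ by a factor $O(\log\log d)$. The lower bounds allow data reuse, free broadcasts, and total communication far above $d^2$ bits. The proof applies the Gaussian complexity term of PAC-Bayes analysis to each client, and shows that a small random sample of clients can forecast which directions the whole federation will measure next.

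## 1 Introduction

Federated Learning (FL) fits one model to data that stay on many clients (McMahan et al. 2017). For linear regression with i.i.d. data, this is easy when the model is small. If each client can fit the model alone, averaging the local fits attains the centralized rate in one round (Zhang, Duchi, and Wainwright 2013; Duchi et al. 2014).

The situation changes when the model is larger than a local dataset. Iterative methods still reach the centralized rate, but it is unclear how many of their rounds are necessary. A client may run any computation on its samples, and a large federation can upload more bits than the entire Hessian contains. Shamir and Srebro (2014) raised the question of how many rounds distributed learning needs on i.i.d. data. Arjevani and Shamir (2015) proved round lower bounds under a structural assumption on the algorithm. They noted that their constructions do not cover randomly partitioned data, and they left assumption-free multi-round bounds as an open question. We address both points together: ***With i.i.d. data and arbitrary messages, how does the best achievable error depend on the number of rounds once the model outgrows each client's dataset?***

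Our focus on models that outgrow each client follows the study of optimal model size by Chen, Yang, Wang, and Yuan (2025). They summarize training by a Gaussian law and measure its complexity by the PAC-Bayes term "trace minus log-determinant minus dimension". They then argue that the resulting federation-level quantity can be estimated from an average of client-level ones. The same complexity term, a Gaussian KL divergence, appears in our proof for a different object, the posterior law of a client's noise given its messages. The complexity term limits how many directions one client can measure. An average over a few clients then identifies the directions that the federation measures accurately. We do not rely on their theorems.

Our contributions are as follows.

1. We prove a round lower bound for multiplying a vector by a chain of Gaussian matrices, when every client has noisy partial observations of every matrix. It holds for arbitrary protocols.
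2. We derive the $R$-round minimax risk of federated regression for $m\le\sqrt B$, up to a polylogarithmic factor per round. This covers every federation with $m\le\sqrt d$ in our setting.
3. We determine the number of rounds needed to match centralized training for $m\le d^{1-\gamma}$, and, for $m\le\sqrt B$, the largest model that can be trained in a given number of rounds.

## 2 Related Work

**Communication-Constrained Estimation.** Duchi et al. (2014) and Braverman et al. (2016) bound the number of bits needed for distributed regression. Han, Özgür, and Weissman (2018) and Barnes, Han, and Özgür (2020) relate message length to Fisher information, and we follow the latter in using the van Trees inequality. For dense regression, these bounds reduce to the centralized rate once each client sends about $d$ bits. Dudeja and Hsu (2022) discuss this barrier and pass it for tensor PCA and related problems. Salehkaleybar, Sharifnassab, and Golestani (2019) and Dobriban and Sheng (2020) study one-round learning. These results do not separate $R$ rounds from $R+1$ rounds for general $R$.

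**Round Complexity of Distributed Optimization.** Arjevani and Shamir (2015) is the closest earlier work. Their multi-round bounds use adversarial local functions and a span-type restriction. Their assumption-free bound concerns one round and $O(d^2)$ bits. Lee et al. (2017) treat random partitions for a restricted class of algorithms. Woodworth et al. (2021) and Dvinskikh, Novoselov, and Gasnikov (2026) work in oracle models. Our clients hold their samples and may use them freely. We keep the condition number fixed, whereas that literature studies the dependence on it. Our upper bound is a standard preconditioned iteration (Shamir, Srebro, and Zhang 2014; Erdogdu and Montanari 2015), so the new part is the converse.

**Gaussian Posteriors and Other Tools.** The complexity term used by Chen et al. (2025) comes from PAC-Bayes theory (McAllester 1999), as applied to the stationary law of SGD by He, Liu, and Tao (2019). Our chain problem is a continuous relative of pointer chasing (Nisan and Wigderson 1993). Disclosing a small random sample recalls pinning arguments (Montanari 2008), although we use the sample for spectral approximation, as in Rudelson (1999). Reading a matrix product off an inverse is a classical reduction (Cook 1985).

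## 3 Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For a symmetric matrix $A$, its positive part is $A_+$.

### 3.1 Excess Risk

Fix $\kappa>1$. Let $\mathcal P$ be the set of centered, jointly Gaussian laws of $(x,y)\in\mathbb R^d\times\mathbb R$ with
$$\kappa^{-1}I\preceq\Sigma:=\mathbb E[xx^\top]\preceq\kappa I,\qquad \mathbb E y^2\le1 .$$
The best linear predictor is $\theta=\Sigma^{-1}\mathbb E[xy]$. The excess risk of $\hat\theta$ is $\|\hat\theta-\theta\|_\Sigma^2=(\hat\theta-\theta)^\top\Sigma(\hat\theta-\theta)$.

### 3.2 Gaussian Cells

Let $\mathsf N$ be the standard Gaussian measure on $\mathbb R^{m\times p}$. A *cell* is a measurable set $E$ with $\mathsf N(E)>0$. It will represent the noise values consistent with a client's messages. For $\Xi\sim\mathsf N(\cdot\mid E)$, define
$$M(E)=\mathbb E\,\Xi,\qquad S(E)=\mathbb E[\Xi^\top\Xi]-M(E)^\top M(E),\qquad \mathrm{KL}(E)=\ln\frac1{\mathsf N(E)} .$$
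The last quantity is the divergence of this posterior from the prior $\mathsf N$. The prior has $S=mI$, so $w^\top(mI-S(E))w$ is the total variance of $\Xi w$ that the messages have removed.

## 4 Theoretical Analysis

We first bound what one client can measure, then pass to the federation, and finally derive three consequences for regression. Appendix A contains all proofs.

### 4.1 Problem Setup

Each of $n$ clients holds $m$ independent samples from the same unknown law in $\mathcal P$. In each of $R\ge1$ rounds, all clients simultaneously send $B$ bits. A message is any measurable function of the sender's samples, shared randomness, and all messages of earlier rounds. The server then outputs $\hat\theta$. The minimax risk is
$$\mathcal M_R=\inf_{\text{protocols}}\ \sup_{\mathcal P}\ \mathbb E\|\hat\theta-\theta\|_\Sigma^2 .$$

Fix $\gamma\in(0,1)$. Positive constants $c,C,C_0,\dots$ depend only on $\kappa$ and $\gamma$.

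**Assumption 1.** The dimension $d$ exceeds a sufficiently large constant, and
$$m\le d^{1-\gamma},\qquad d\le nm,\qquad n\le d^{1/\gamma},\qquad B\ge C_0\,d\ln d .$$

The first two conditions say that no client can fit the model, while the pooled data can. The third allows any polynomial number of clients. The last lets a client send one gradient per round. We write
$$\varepsilon=\frac{d^2}{nB}$$
for the size of the Hessian divided by the total upload in one round.

### 4.2 A Posterior Bound for a Single Client

The removed variance $mI-S$ can have very negative eigenvalues, so we truncate it. Define
$$\Phi(E)=mI-S+(S-2mI)_+,\qquad Y(E)=M^\top M+(S-2mI)_+ .$$

**Lemma 1.** Every cell satisfies
$$2\,\mathrm{KL}(E)\ \ge\ \|M\|_F^2+m\Big(\operatorname{tr}\frac Sm-\ln\det\frac Sm-p\Big). \tag{1}$$
Moreover,
$$mI-S\preceq\Phi,\qquad \|\Phi\|\le m,\qquad \|\Phi\|_F^2\le8m\,\mathrm{KL}(E),\qquad \operatorname{tr}Y\le4\,\mathrm{KL}(E).$$

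A client's next message divides its current cell $E$ into countably many parts. Let $E'$ be the random part containing $\Xi\sim\mathsf N(\cdot\mid E)$. The *forecast* of this message is the matrix $Q$ given by
$$X=\frac{\Phi(E')-\Phi(E)}{2m},\qquad Q=\frac12\big(\mathbb E[X+X^2]\big)_+ . \tag{2}$$
It depends on the cell and the partition, so it is determined before the message is sent.

**Lemma 2.** The forecast satisfies $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le 5\,\mathbb E[\mathrm{KL}(E')]/m$.

Both bounds hold however the client has used its data in earlier rounds.

### 4.3 A Lower Bound for the Federation

The *chain problem* is defined as follows. Let $W_1,\dots,W_k\in\mathbb R^{p\times p}$ have independent $N(0,1/p)$ entries. Put $u_0=e_1$ and $u_j=W_ju_{j-1}$. For each *link* $j\le k$, client $i$ observes
$$H_{ij}=\sqrt{\lambda_jp}\;U_{ij}W_j+\Xi_{ij}\in\mathbb R^{m\times p}.$$
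The $U_{ij}$ are fixed known matrices with orthonormal rows, and the $\Xi_{ij}$ are independent with law $\mathsf N$. We take $\lambda_1=9$ and $\lambda_2=\dots=\lambda_k=\lambda\in(0,1]$. The server must estimate $u_k$, which has $\mathbb E\|u_k\|^2=1$.

**Theorem 1.** Let $R,\ell\ge1$ be integers with $k=R\ell+1\le p$, and let $m\le p\le nm$. Put $\Gamma=1000k^4(\ln p+2)$, and suppose that
$$\Gamma^{2\ell}\,\frac{\lambda nB}{p^2}\le1,\qquad \Gamma^{2\ell}\,n\lambda^\ell\Big(\frac mp\Big)^{\ell+1}\le1. \tag{3}$$
Then every $R$-round protocol with $B$-bit messages has $\mathbb E\|\hat u-u_k\|^2\ge\frac12$.

The difficulty is that the federation can measure a few directions of $W_j$ very accurately. A tiny overlap between those directions and $u_{j-1}$ then makes the Fisher information large. We therefore identify those directions before they are measured and project them out.

In the analysis, a random sample of clients announces eigenvectors of its forecasts. Since $\|Q\|\le1$, a small sample controls the sum of all forecasts. The announcements leak information themselves, so a smaller sample forecasts them in turn. After $\ell$ repetitions, so few clients remain that their data can be disclosed outright.

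A reduction turns Theorem 1 into the following bounds for regression.

**Theorem 2.** Under Assumption 1, for every $R\ge1$,
$$\mathcal M_R\le C\Big(\frac d{nm}+\min\{1-c,\ C\varepsilon\ln d\}^R\Big). \tag{4}$$
Conversely, with $K=(\ln d)^C$, every integer $1\le\ell\le\lceil\gamma^{-2}\rceil$ gives
$$\mathcal M_R\ge\frac{c\,d}{nm}+(c\,\Lambda_\ell)^{R\ell},\qquad 
\Lambda_\ell=\min\Big\{1,\ \frac\varepsilon K,\ \Big(\frac{d^{\ell+1}}{Knm^{\ell+1}}\Big)^{1/\ell}\Big\}. \tag{5}$$

### 4.4 Relationship between Rounds and Error

**Theorem 3.** Under Assumption 1, if $m\le\sqrt B$, then for every $R\ge1$,
$$\frac{c\,d}{nm}+\Big(c\min\Big\{1,\frac\varepsilon K\Big\}\Big)^R\ \le\ \mathcal M_R\ \le\ \frac{C\,d}{nm}+C\min\{1,\,C\varepsilon\ln d\}^R .$$

**Remark 1.** The upper bound uses one gradient per round, with a preconditioner built from feature vectors uploaded in the first round. This gives the **first insight:**

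- With small local datasets, an optimal protocol multiplies the excess risk by about $\min\{1,d^2/(nB)\}$ per round until it reaches the centralized rate. No local computation or encoding improves this factor polynomially.

### 4.5 Rounds Needed to Match Centralized Training

The centralized rate is $d/(nm)$. Let $R^*$ be the least $R$ with $\mathcal M_R\le C_1d/(nm)$, where $C_1$ is twice the leading constant in (4).

**Theorem 4.** Under Assumption 1,
$$c\Big(1+\frac{\ln(nm/d)}{\ln(2+K/\varepsilon)}\Big)\le R^*\le C\Big(1+\frac{\ln(nm/d)}{\ln(2+1/(\varepsilon\ln d))}\Big).$$
In particular, if $nB\le d^2/K$ or $nB\ge d^2\ln^2d$, then
$$R^*=\Theta\Big(1+\frac{\ln(nm/d)}{\ln(2+nB/d^2)}\Big).$$
In the remaining window, the two bounds differ by a factor $O(\ln\ln d)$.

**Remark 2.** Theorem 3 can give the exact count. Let $B=d^{1+o(1)}$, $n=d^\nu$ with $\nu>1$, and $m=d^\mu$ with $0<\mu\le\frac12$. Its two terms are $d^{-(\nu+\mu-1)}$ and $d^{-R(\nu-1)+o(1)}$. If $\mu/(\nu-1)$ is not an integer, then for large $d$,
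$$R^*=1+\Big\lceil\frac{\mu}{\nu-1}\Big\rceil .$$
Every integer from two upward occurs as the optimal number of rounds. This gives the **second insight:**

- On i.i.d. data, about $\log(nm/d)$ rounds are necessary while one round's upload is well below $d^2$ bits. Beyond that point, extra bandwidth reduces the number of rounds only through the logarithm of $nB/d^2$.

### 4.6 The Largest Model Size for a Given Number of Rounds

**Theorem 5.** Under the assumptions of Theorem 3, let $0<\delta<c^R$. Excess risk at most $\delta$ is achievable in $R$ rounds if
$$d\le c\min\big\{\delta nm,\ \delta^{1/(2R)}\sqrt{nB/\ln d}\big\},$$
and only if
$$d\le C\min\big\{\delta nm,\ \delta^{1/(2R)}\sqrt{KnB}\big\}.$$

**Remark 3.** Centralized training supports $d\asymp\delta nm$. With model-sized messages, the federated limit is $\min\{\delta nm,\delta^{1/R}n\}$ up to logarithms. This gives the **third insight:**

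- For a fixed number of rounds, the trainable model size has a second ceiling, set by the number of clients and their bandwidth. Within the range $m\le\sqrt B$, more local data does not raise it.

## 5 Conclusion

We characterized the value of interaction in federated Gaussian regression when the model exceeds each local dataset. For $m\le\sqrt B$, the error follows a power law in $d^2/(nB)$ whose exponent is the number of rounds. For all $m\le d^{1-\gamma}$, we obtained the number of rounds needed to match centralized training.

Three refinements remain open. The risk bounds differ by a polylogarithmic factor per round, which also causes the window in Theorem 4. For $m>\sqrt B$, we determine the exponent only up to a factor depending on $\gamma$. Finally, we have not tracked the dependence on the condition number.

## Appendix A - Full Proofs for Theoretical Analysis

### A.1 Preliminaries

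We use two published facts.

**(F1)** (Davidson and Szarek 2001.) Let $G$ be an $a\times b$ standard Gaussian matrix with $a\ge b$. Each of the events $s_{\max}(G)>\sqrt a+\sqrt b+t$ and $s_{\min}(G)<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$.

**(F2)** (A consequence of Lieb's concavity theorem; Tropp 2011.) For a fixed symmetric $A$ and a bounded random symmetric $X$,
$$\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}e^{A+\ln\mathbb Ee^X}.$$

Throughout, $L=\ln p+2$.

**Lemma 3.** Let $X_1,\dots,X_T$ be adapted symmetric $p\times p$ matrices with $\|X_t\|\le1$. There is a random variable $\omega\ge0$ with $\mathbb E\omega^2\le L^2$ such that
$$\sum_tX_t\preceq\sum_t\mathbb E_{t-1}[X_t+X_t^2]+\omega I .$$

**Proof.** We have $\ln\mathbb E_{t-1}e^{X_t}\preceq\mathbb E_{t-1}e^{X_t}-I\preceq\mathbb E_{t-1}[X_t+X_t^2]$. Let $A=\sum_t(X_t-\mathbb E_{t-1}[X_t+X_t^2])$. Repeated use of (F2) and monotonicity of the trace exponential gives $\mathbb E\operatorname{tr}e^A\le p$.

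Take $\omega=\max\{0,\lambda_{\max}(A)\}$. Markov's inequality gives $\Pr(\omega>\ln p+t)\le e^{-t}$, so $(\mathbb E\omega^2)^{1/2}\le\ln p+\sqrt2$. $\square$

### A.2 Proof of the Posterior Bound for a Single Client

**Proof of Lemma 1.** Let row $t$ of $\Xi$ have mean $M_t$ and covariance $S_t$, so that $S=\sum_tS_t$. Since $\mathsf N$ is a product measure, $\mathrm{KL}(E)$ is at least the sum of the divergences of the rows. Gaussians maximize entropy at a given covariance, so row $t$ contributes at least
$$\tfrac12\big(\|M_t\|^2+\operatorname{tr}S_t-\ln\det S_t-p\big).$$
Concavity of $\ln\det$ gives (1).

An eigenvalue $z\ge0$ of $S/m$ corresponds to the eigenvalue $m\max\{1-z,-1\}$ of $\Phi$. Hence $mI-S\preceq\Phi$ and $\|\Phi\|\le m$.

Let $\psi(z)=z-1-\ln z$. We have $\psi(z)\ge(z-1)^2/4$ on $(0,2]$ and $\psi'\ge\frac12$ on $[2,\infty)$. Therefore
$$\max\{1-z,-1\}^2\le4\psi(z),\qquad (z-2)_+\le2\psi(z).$$
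Summing over eigenvalues and using (1) gives the last two bounds. $\square$

**Proof of Lemma 2.** Since $\|X\|\le1$, we have $X+X^2\preceq2I$, so $0\preceq Q\preceq I$.

Write $\Phi(E)=mI-\mathbb E[\Xi^\top\Xi\mid E]+Y(E)$. The second moment is unchanged on average when the cell is refined, and $Y(E)\succeq0$. Thus
$$\mathbb E[X+X^2]\preceq\mathbb E\Big[\frac{Y(E')}{2m}+X^2\Big].$$
The right side is positive semidefinite, so by monotonicity of eigenvalues its trace bounds $2\operatorname{tr}Q$. Lemma 1 and $\mathrm{KL}(E)\le\mathrm{KL}(E')$ give
$$\frac{\operatorname{tr}Y(E')}{2m}\le\frac{2\,\mathrm{KL}(E')}m,\qquad\operatorname{tr}X^2\le\frac{8\,\mathrm{KL}(E')}m .$$
Adding these proves the claim. $\square$

### A.3 Proof of the Lower Bound for the Federation

We prove Theorem 1. By conditioning on its randomness, we may assume that the protocol is deterministic. Let $\Pi_r$ be its transcript through round $r$. Put
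$$q=\frac mp,\qquad \rho=\Gamma\lambda q .$$
The second condition in (3) gives
$$nq\rho^\ell\le1/\Gamma. \tag{6}$$
Since $nq\ge1$, this implies $\rho<1$. The variable $\|u_j\|^2$ is a product of $j$ independent $\chi^2_p/p$ variables. As $k\le p$,
$$\mathbb E\|u_j\|^2=1,\qquad \mathbb E\|u_j\|^4=(1+2/p)^j\le9 . \tag{7}$$

The following construction is used only in the analysis. It does not change the protocol's messages.

**Noise layers.** Let $\sigma=(\ell+1)^{-1/2}$. Write $\Xi_{ij}=\sigma(\Xi^0_{ij}+\dots+\Xi^\ell_{ij})$ with independent standard Gaussian layers, and set
$$H^a_{ij}=\sqrt{\lambda_jp}\;U_{ij}W_j+\sigma(\Xi^a_{ij}+\dots+\Xi^\ell_{ij}),\qquad0\le a\le\ell .$$
Thus $H^0_{ij}=H_{ij}$. Also draw independent random seeds $\zeta^{a,r}_{ij}$ for $a<\ell$ and $r\le R$.

The *level-$a$ view* of client $i$ consists of its matrices $H^b_{ij}$ with $b\le a$ and its seeds $\zeta^{b,r}_{ij}$ with $b<a$, for all $j$ and $r$.

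**Bundles.** By induction on $a$, we define the *level-$a$ bundle* of client $i$ in round $r$. It is a bit string computed from a level-$a$ view and any candidate transcript of rounds $1,\dots,r-1$. The level-0 bundle is the protocol's message.

Suppose the level-$a$ bundles are defined, where $a<\ell$. Fix a level-$(a+1)$ view, a candidate transcript, and a link $j$. The view determines $\Xi^a_{ij}=(H^a_{ij}-H^{a+1}_{ij})/\sigma$. It therefore determines the level-$a$ view that would result from replacing this layer by any matrix $\xi$, without knowledge of $W_j$.

Hold the candidate transcript fixed. Consider the set of $\xi$ for which this replacement leaves the client's level-$a$ bundles in rounds $1,\dots,r-1$ unchanged. The level-$a$ bundle of round $r$ partitions this set. Let $Q^{a,r}_{ij}$ be the corresponding forecast (2), or zero if the set is null.

Using the seed $\zeta^{a,r}_{ij}$, keep each vector of an orthonormal eigenbasis of $Q^{a,r}_{ij}$ independently, with probability equal to its eigenvalue. Call the resulting list $\mathcal V^{a,r}_{ij}$. Rounding the coordinates of a listed vector $v$ to multiples of $1/p$ gives $\tilde v$ with $\|v-\tilde v\|^2\le1/p$.

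The level-$(a+1)$ bundle is the level-$a$ bundle followed by the $k$ rounded lists. We use a prefix-free encoding with at most $2pL$ bits per vector and one further bit per list. All these maps can be chosen measurable.

From now on, the candidate transcript is the true $\Pi_{r-1}$. This defines bundles and forecasts as random variables for every client at every level.

**Disclosure.** Independently of everything above, assign independent levels $a_i\in\{0,\dots,\ell\}$ with $\Pr(a_i\ge a)=\rho^a$.

At time $0$, disclose all levels and the level-$\ell$ views of the clients with $a_i=\ell$. Then perform $R\ell=k-1$ steps $\tau=(r,a)$. The round $r$ increases from $1$ to $R$, and within each round $a$ decreases from $\ell-1$ to $0$. At step $(r,a)$, the clients with $a_i=a$ disclose their level-$a$ bundles of round $r$. We number the steps $1,\dots,k-1$ in this order.

Bundles contain the original messages, so $\Pi_r$ is known after step $(r,0)$. For $\tau=(r,a)$, let $\mathcal V_{\tau j}$ be the concatenation of the lists $\mathcal V^{a,r}_{ij}$ over the clients with $a_i>a$. Those with $a_i<\ell$ disclosed their rounded lists earlier in round $r$. For those with $a_i=\ell$, the lists can be computed from their views and $\Pi_{r-1}$. Hence
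$$\text{the rounded vectors of }\mathcal V_{\tau j}\text{ are known at time }\tau-1. \tag{8}$$

**Product structure.** Fix the levels and a link $j$. Condition on all matrices $W$, all seeds, and all layers other than
$$\Xi_i:=\Xi^{a_i}_{ij}\qquad(a_i<\ell).$$
Disclose the bundles one at a time. Given the earlier disclosures, a bundle of client $i$ is a function of $\Xi_i$ alone.

By induction, the $\Xi_i$ remain conditionally independent, with laws $\mathsf N(\cdot\mid E_i)$, where $E_i$ is the cell consistent with that client's disclosed bundles. When client $i$ discloses its round-$r$ bundle, its current cell and partition are exactly those defining $Q^{a_i,r}_{ij}$.

**Lemma 4.** For every link $j$, we have $\mathbb E\sum_\tau|\mathcal V_{\tau j}|\le4k^2p/\Gamma$.

**Proof.** Let $b_a\ge1$ bound the expected total length of any client's level-$a$ bundles over all rounds. We may take $b_0=RB$.

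Bundles and forecasts do not depend on the levels. To bound their expectations, we may therefore use the product structure with every level set to $a$. At a disclosure by client $i$, the conditional expected increase of $\mathrm{KL}(E_i)$ is the conditional entropy of the bundle. This is at most $\ln2$ times its conditional expected length. Lemma 2 gives
$$\mathbb E|\mathcal V^{a,r}_{ij}|=\mathbb E\operatorname{tr}Q^{a,r}_{ij}\le4b_a/m .$$
The expected total length at level $a+1$ is consequently at most
$$b_a+kR\,(1+8pLb_a/m)\le\Gamma b_a/q .$$
So we may take $b_a=RB(\Gamma/q)^a$. For $\tau=(r,a)$, independence of the levels and the first condition in (3) give
$$\mathbb E|\mathcal V_{\tau j}|\le n\rho^{a+1}\frac{4b_a}m=\frac{4nRB\,\Gamma^{2a+1}\lambda^{a+1}}p\le\frac{4Rp}\Gamma .$$
Summing over the $k-1$ steps proves the claim. $\square$

Let $P_j$ be the orthogonal projection onto the span of the rounded vectors in $\mathcal V_{1j},\dots,\mathcal V_{j-1,j}$. If these lists contain more than $p$ vectors in total, set $P_j=I$ instead. By (8), both $P_j$ and $P_{j+1}$ are known at time $j-1$, where we put $P_{k+1}=0$. Define
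$$w_j=(I-P_j)u_{j-1},\qquad y_j=\mathbb E\|w_j\|^2\quad(j\le k),\qquad y_{k+1}=\mathbb E\|u_k-\hat u\|^2 .$$
Since $P_1=0$, we have $y_1=1$.

For link $j$, let $E_i$ be the cell of client $i$ at time $j-1$. Set $D_{ij}=mI-S(E_i)$ if $a_i<\ell$, and $D_{ij}=mI$ if $a_i=\ell$. Put $\eta=1/(6k)$.

**Lemma 5.** For every $j\le k$,
$$\frac{\lambda_jp}{\sigma^2}\;\mathbb E\sum_iw_j^\top D_{ij}w_j\le\eta p^2 .$$

**Proof.** We have $\|w_j\|\le\|u_{j-1}\|$, and the levels are independent of $u_{j-1}$. The clients of level $\ell$ therefore contribute at most $mn\rho^\ell$ to the expectation. When $j=1$, all other clients have $D_{i1}=0$.

Let $j\ge2$. Apply Lemma 3 to the increments $X$ of (2), one for each bundle disclosed by time $j-1$. They telescope, and $\Phi$ vanishes on the initial cell. Hence
$$\sum_{i:a_i<\ell}D_{ij}\preceq\sum_{i:a_i<\ell}\Phi(E_i)\preceq4m\sum_{\tau=(r,a)\le j-1}\ \sum_{i:a_i=a}Q^{a,r}_{ij}+2m\,\omega_0I, \tag{9}$$
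with $\mathbb E\omega_0^2\le L^2$.

Now fix $\tau=(r,a)$. Condition on all matrices $W$, all layers, all seeds $\zeta^{b,\cdot}$ with $b<a$, and the indicators $\mathbf 1\{a_i\ge a\}$. This determines every $Q^{a,r}_{ij}$, because the original protocol ignores seeds and levels. The matrices
$$J_i=\mathbf 1\{a_i>a\}\sum_{v\in\mathcal V^{a,r}_{ij}}vv^\top$$
are conditionally independent orthogonal projections with means $\rho\,\mathbf 1\{a_i\ge a\}Q^{a,r}_{ij}$. Apply Lemma 3 to $X_i=-J_i/2$, for which $X_i+X_i^2=-J_i/4$. This gives
$$\rho\sum_{i:a_i\ge a}Q^{a,r}_{ij}\preceq2\sum_{v\in\mathcal V_{\tau j}}vv^\top+4\,\omega_\tau I,\qquad\mathbb E\omega_\tau^2\le L^2 . \tag{10}$$

Inequalities (9) and (10) hold pointwise, so we may evaluate them at the random vector $w_j$. Either $w_j=0$, or there are at most $p$ listed vectors and $w_j$ is orthogonal to their roundings. In both cases,
$$\sum_{\tau\le j-1}\sum_{v\in\mathcal V_{\tau j}}\langle v,w_j\rangle^2\le\|w_j\|^2 .$$
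It follows that
$$\sum_{i:a_i<\ell}w_j^\top D_{ij}w_j\le\frac m\rho\Big(8+2\omega_0+16\sum_{\tau\le j-1}\omega_\tau\Big)\|u_{j-1}\|^2 .$$
By Cauchy–Schwarz and (7), the expectation of the right side is at most $48kLm/\rho$.

Finally, $\sigma^{-2}\le k$. By (6), the left side of the lemma divided by $p^2$ is at most
$$9k\,nq\rho^\ell+\frac{48k^2L\lambda q}\rho\le\frac{9k+48k^2L}\Gamma\le\eta .\qquad\square$$

**Lemma 6.** If $j\le k$ and $y_j\ge\eta$, then $y_{j+1}\ge y_j-3\eta$.

**Proof.** We run the van Trees argument (Gill and Levit 1995) inside a posterior, which lets the direction of differentiation depend on the messages.

Let $\mathcal G$ be generated by the disclosures through time $j-1$, the seeds, the matrices $W_{j'}$ with $j'\ne j$, and all layers other than $\Xi_i=\Xi^{a_i}_{ij}$, $i\le n$. Then $u_{j-1}$, $w_j$ and $P_{j+1}$ are $\mathcal G$-measurable. When $j=k$, so is $\hat u$.

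Put $\beta=\sqrt{\lambda_jp}/\sigma$. Given the conditioned variables, the level-$a_i$ view of client $i$ depends on $(W_j,\Xi_i)$ only through
$$T_i=\beta U_{ij}W_j+\Xi_i .$$
If $a_i<\ell$, the disclosures say that $T_i$ lies in a $\mathcal G$-measurable set $F_i$. If $a_i=\ell$, they reveal $T_i$. The conditional density of $W_j$ is therefore
$$f(W)\ \propto\ e^{-p\|W\|_F^2/2}\prod_{i:a_i<\ell}\mathsf N(F_i-\beta U_{ij}W)\prod_{i:a_i=\ell}e^{-\|T_i-\beta U_{ij}W\|_F^2/2}.$$
At $W=W_j$, the set $F_i-\beta U_{ij}W$ is the cell $E_i$.

Let $\partial_b$ be the derivative in the direction $e_bw_j^\top$, for $b\le p$. The Hessian of $A\mapsto\ln\mathsf N(F_i-A)$ is the covariance of $\mathsf N(\cdot\mid F_i-A)$ minus the identity. Since $U_{ij}U_{ij}^\top=I_m$, we obtain
$$-\sum_b\partial_b^2\ln f(W_j)=p^2\|w_j\|^2+\beta^2\sum_iw_j^\top D_{ij}w_j .$$

The density $f$ is a Gaussian density times a positive bounded function with bounded first and second derivatives. Thus $\int\partial_b^2f=0$. Each $-\partial_b^2\ln f$ is bounded above, so we may integrate the identity
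$$(\partial_b\ln f)^2f=\partial_b^2f-f\,\partial_b^2\ln f .$$
Writing $g=(\partial_b\ln f(W_j))_{b\le p}$ and using Lemma 5, we get
$$\mathbb E\|g\|^2\le p^2(y_j+\eta). \tag{11}$$

Let $h=(I-P_{j+1})W_ju_{j-1}$ if $j<k$, and $h=W_ku_{k-1}-\hat u$ if $j=k$. Then $\mathbb E\|h\|^2=y_{j+1}$, which we may assume is finite. Since $\langle w_j,u_{j-1}\rangle=\|w_j\|^2$, integration by parts gives
$$-\mathbb E[\langle h,g\rangle\mid\mathcal G]=\sum_b\partial_bh_b=(p-\operatorname{rank}P_{j+1})\,\|w_j\|^2 .$$
As $\operatorname{rank}P_{j+1}/p\le1$, Lemma 4 and (7) imply
$$\mathbb E\Big[\frac{\operatorname{rank}P_{j+1}}p\|w_j\|^2\Big]\le3\Big(\mathbb E\frac{\operatorname{rank}P_{j+1}}p\Big)^{1/2}\le\frac{6k}{\sqrt\Gamma}\le\eta .$$
Cauchy–Schwarz and (11) now yield
$$y_{j+1}\ge\frac{(y_j-\eta)^2}{y_j+\eta}\ge y_j-3\eta .\qquad\square$$

**Proof of Theorem 1.** Start from $y_1=1$ and apply Lemma 6 for $j=1,\dots,k$. This gives $y_{k+1}\ge1-3k\eta=\frac12$. $\square$

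### A.4 Proof of the Bounds for Regression

We prove Theorem 2. Every law in $\mathcal P$ has $\|\theta\|_\Sigma\le1$ and $\|\theta\|\le\sqrt\kappa$.

**The centralized term in (5).** Take $\Sigma=I$, noise variance $\frac12$, and $\theta\in\{\pm(4nm)^{-1/2}\}^d$. These laws lie in $\mathcal P$ because $d\le nm$. Changing one sign changes the law of the pooled sample by KL divergence $1$. Assouad's lemma gives $\mathcal M_R\ge c\,d/(nm)$.

It remains to prove $\mathcal M_R\ge(c\Lambda_\ell)^{R\ell}$, since the two bounds can then be averaged. If $R>\log_2n$ or $B>d^2$, this already follows from the centralized term, because $d/(nm)\ge1/n$. Assume otherwise, and set
$$N=R\ell,\qquad k=N+1=O(\ln d),\qquad p=\lfloor d/k\rfloor,\qquad\lambda=c_1\Lambda_\ell,\qquad s_0=\sqrt\lambda/3 .$$
Choose the constant $c_1\le1$ so that $s_0\le1/6144$ and $4s_0\le1-1/\kappa$. Note that $s_0\ge d^{-O(1)}$.

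We have $\Gamma=O(\ln^5d)$ and $p\ge d/(2k)$. For a large enough exponent in $K=(\ln d)^C$, the hypotheses of Theorem 1 hold with message length $NB$ in place of $B$.

Take a regression protocol with worst-case risk $\mathcal R$. Project its output onto the ball of radius $\sqrt\kappa$, so that its Euclidean mean squared error is at most $\kappa\mathcal R$. We use it to solve the chain problem.

**Step 1: simulating regression samples.** Using shared randomness, draw standard Gaussian matrices $Z_{ij}\in\mathbb R^{m\times p}$. Write $Z_{ij}=A_{ij}U_{ij}$ with $A_{ij}=(Z_{ij}Z_{ij}^\top)^{1/2}$, and use these $U_{ij}$ in the chain problem. Theorem 1 applies conditionally on the shared randomness. If some $\|Z_{ij}\|>3\sqrt p$, output $\hat u=0$.

Otherwise, for $|s|\le\sqrt{\lambda_j}/3$, the symmetric matrix $J=sA_{ij}/\sqrt{\lambda_jp}$ is a contraction. With fresh standard Gaussian noise $\Xi'$, client $i$ can form
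$$JH_{ij}+(I-J^2)^{1/2}\Xi'=sZ_{ij}W_j+\Xi'',$$
where $\Xi''$ is standard Gaussian given all the matrices $Z$ and $W$.

Use the value $1$ on link 1 and a common value $s\in(0,s_0]$ on the other links. Each of the $m$ rows then supplies vectors $z_1,\dots,z_k$ and
$$h_1=W_1^\top z_1+\xi_1,\qquad h_j=sW_j^\top z_j+\xi_j\quad(2\le j\le k).$$
Let $h_{k+1}$ be fresh standard Gaussian noise. The client forms the sample
$$x=\tfrac1{\sqrt2}(z_1+h_2,\ \dots,\ z_k+h_{k+1}),\qquad y=\tfrac14\langle e_1,h_1\rangle,$$
and pads $x$ to dimension $d$ with independent standard Gaussians.

Without the norm restriction on the $Z_{ij}$, these formulas define i.i.d. Gaussian samples given $W_1,\dots,W_k$. Let $\mathcal W$ be the block matrix with $W_{j+1}$ in position $(j+1,j)$ and zeros elsewhere. Ignoring the padding,
$$\Sigma(s)=I+\tfrac s2(\mathcal W+\mathcal W^\top)+\tfrac{s^2}2\mathcal W^\top\mathcal W,\qquad\mathbb E[xy]=\tfrac1{4\sqrt2}(u_1,0,\dots,0).$$
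If all $\|W_j\|\le3$, then $\mathbb Ey^2\le1$, and $\|\Sigma(s)-I\|\le4|s|$ for all complex $|s|\le\frac18$. The law then belongs to $\mathcal P$ for $s\in(0,s_0]$.

Let $\mathcal E$ be the event that all $\|W_j\|\le3$ and all $\|Z_{ij}\|\le3\sqrt p$. By (F1), $\Pr(\mathcal E^c)\le(n+1)ke^{-p/2}$. On $\mathcal E$, the simulated samples coincide with the i.i.d. samples just described. The regression protocol therefore returns $\hat\theta(s)$ with
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat\theta(s)-\theta(s)\|^2\big]\le\kappa\mathcal R. \tag{12}$$

**Step 2: extracting the product.** Work on $\mathcal E$, and let $\theta_k(s)$ be the $k$-th block of $\theta(s)$. In the Neumann series of $\Sigma(s)^{-1}$, moving from block 1 to block $k$ requires at least $N$ factors of $\mathcal W$. Hence
$$F(s)=4\sqrt2\,s^{-N}\theta_k(s)$$
is analytic on $|s|\le\frac18$, with $F(0)=(-\frac12)^Nu_k$. On the boundary circle, $\|\Sigma(s)^{-1}\|\le2$ and $\|u_1\|\le3$. The maximum principle gives $\|F\|\le6\cdot8^N$ on the disc.

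Take the nodes $s_t=s_0(N+t)/(2N)\in[s_0/2,s_0]$ for $t=1,\dots,N$. The Lagrange weights for extrapolating to $0$ satisfy
$$\alpha_t=\prod_{t'\ne t}\frac{N+t'}{t'-t},\qquad\sum_t|\alpha_t|\le\frac{(4N)^{N-1}}{(N-1)!}\le(4e)^N .$$
Cauchy's estimate gives $\|F^{(N)}\|/N!\le6\cdot128^N$ on $[0,\frac1{16}]$. Applying the interpolation remainder formula to each unit linear functional of $F$, we find
$$\Big\|u_k-(-2)^N\sum_t\alpha_tF(s_t)\Big\|\le6(256s_0)^N\le\tfrac14 .$$

Run the regression protocol at all $N$ nodes in parallel. This takes $R$ rounds with $NB$-bit messages. Output
$$\hat u=4\sqrt2\,(-2)^N\sum_t\alpha_ts_t^{-N}\hat\theta_k(s_t).$$
By (12) and Minkowski's inequality,
$$\big(\mathbb E[\mathbf 1_{\mathcal E}\|\hat u-u_k\|^2]\big)^{1/2}\le\tfrac14+4\sqrt2\,(16e/s_0)^N\sqrt{\kappa\mathcal R}.$$
Always $\|\hat u\|\le e^{O(\ln^2d)}$. By (7) and the bound on $\Pr(\mathcal E^c)$, the event $\mathcal E^c$ contributes $o(1)$ to the mean squared error. Theorem 1 then forces
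$$\mathcal R\ge\frac1{200\kappa}\Big(\frac{s_0}{16e}\Big)^{2N}\ge(c\Lambda_\ell)^{R\ell}.$$
This proves (5).

**The upper bound (4).** If $nm\le C_2d$ for a large constant $C_2$, output zero. Otherwise, let $\hat\Sigma$ and $\hat b$ be the pooled averages of $xx^\top$ and $xy$, and put $\theta_{\rm LS}=\hat\Sigma^{-1}\hat b$. The inverse Wishart mean gives
$$\mathbb E\|\theta_{\rm LS}-\theta\|_\Sigma^2\le\frac d{nm-d-1}.$$

Encode each number with $L_0=\lceil C_3\ln d\rceil$ bits, and take $C_0$ large enough that $B\ge4dL_0$. In every round, each client sends its local gradient. In round 1, it also sends $t=\min\{m,\lfloor B/(2dL_0)\rfloor\}$ feature vectors. Starting from $\theta_0=0$, the server iterates
$$\theta_r=\theta_{r-1}-A^{-1}(\hat\Sigma\theta_{r-1}-\hat b).$$
Without rounding, $\theta_R-\theta_{\rm LS}=-(I-A^{-1}\hat\Sigma)^R\theta_{\rm LS}$.

By (F1), a sample covariance of $T\ge d$ observations is within $8\kappa\sqrt{d/T}$ of $\Sigma$, except with probability $2e^{-d/2}$. Outside these events, two choices of $A$ are available.

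- The choice $A=2\kappa I$ gives $\|I-A^{-1}\hat\Sigma\|\le1-1/(4\kappa^2)$.
- If $nt\ge C_2d$, the sample covariance of the uploaded features gives $\|I-A^{-1}\hat\Sigma\|\le32\kappa^2\sqrt{d/(nt)}$. The norm is zero if $t=m$.

When $t<m$, we have $t\ge B/(4dL_0)$. The better choice therefore satisfies
$$\|I-A^{-1}\hat\Sigma\|^2\le\min\{1-c,\ C\varepsilon\ln d\}.$$

Except with exponentially small probability, all data entries are at most $d$ in absolute value. The iterates and transmitted numbers are then bounded by a fixed power of $d$. For large $C_3$, rounding changes each update by at most $d^{-1/\gamma}$. Since the iteration contracts, the accumulated error is $O(d^{-1/\gamma})$.

Finally, project the output onto the ball of radius $\sqrt\kappa$. This does not increase the Euclidean error, and it bounds the loss on the exceptional events. Since $d/(nm)\ge d^{-1/\gamma}$, these errors are absorbed in the first term of (4). $\square$

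### A.5 Proof of First Insight: Rounds and Error

**Proof of Theorem 3.** If $m^2\le B$, then $d^2/(nm^2)\ge\varepsilon$, so $\Lambda_1=\min\{1,\varepsilon/K\}$. Apply Theorem 2 with $\ell=1$. $\square$

### A.6 Proof of Second Insight: Matching Centralized Training

**Proof of Theorem 4.** Take $\ell=\lceil\gamma^{-2}\rceil$. Assumption 1 gives
$$\frac{d^{\ell+1}}{nm^{\ell+1}}\ge d^{\gamma(\ell+1)-1/\gamma}\ge d^\gamma\ge K,$$
so $\Lambda_\ell=\min\{1,\varepsilon/K\}$. By (5) and the definition of $R^*$,
$$R^*\ell\,\ln\frac{\max\{1,K/\varepsilon\}}c\ \ge\ \ln\frac{nm}{C_1d}.$$
Together with $R^*\ge1$, this proves the lower bound.

For the upper bound, there is a constant $c'>0$ with
$$\min\{1-c,\ C\varepsilon\ln d\}\le\big(2+1/(\varepsilon\ln d)\big)^{-c'}.$$
The stated number of rounds makes the second term inside (4) at most $d/(nm)$.

If $nB\le d^2/K$, both denominators in the theorem are of constant order. If $nB\ge d^2\ln^2d$, both are of order $\ln(1/\varepsilon)$. In between, both lie between $\ln2$ and $O(\ln\ln d)$. $\square$

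### A.7 Proof of Third Insight: The Largest Model Size

**Proof of Theorem 5.** The sufficient condition makes each term of the upper bound in Theorem 3 at most $\delta/2$.

Conversely, if $\mathcal M_R\le\delta$, its lower bound gives $d\le C\delta nm$ and $c\min\{1,\varepsilon/K\}\le\delta^{1/R}$. Since $\delta<c^R$, the minimum must equal $\varepsilon/K$. Hence $d^2\le CKnB\,\delta^{1/R}$. $\square$
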